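# The Exact Error Floor of Adam with Any β₂, and Why Clipped ADOPT Needs ε to Beat It

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed $\beta_2$, Adam can retain a nonzero gradient however small its learning rate is. Taniguchi et al. (2024) bounded this error floor by $O(G^2D\sqrt{1-\beta_2})$ for RMSprop, where $D$ is the dimension and $G^2$ bounds the second moment of the stochastic gradient. They designed ADOPT and clipped ADOPT to remove it. We determine how far their bounds can be improved. For all $\beta_1\le\beta_2$, $D\ge2$ and small $\epsilon$, the worst-case floor of Adam's squared gradient norm is

$$\Theta\left(G^2\min\left\{1,\sqrt{\frac{D(1-\beta_2)}{\log(e/(1-\beta_2))}}\right\}\right).$$

Under a bounded $p$-th moment with $2\le p<\infty$, the square root becomes the power $1-1/p$. Convex problems attain these floors. We then show that no clipping level, and no bounded concave clipping function, gives ADOPT a floor of smaller order uniformly in $\epsilon$. For fixed $\epsilon$, the clipping term $G^5/(\epsilon^3c^2)$ in its guarantee is tight, so the clipping level $c$ must grow like $T^{1/4}$.

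## 1 Introduction

Adaptive methods such as Adam (Kingma and Ba, 2015) divide each coordinate of the update by a moving estimate of the gradient's magnitude. This normalization creates a bias. Reddi et al. (2018) showed that when a small gradient is frequent and a large opposite gradient is rare, Adam can move in the wrong direction forever.

One remedy is to take $\beta_2$ close to one (Défossez et al., 2022; Zhang et al., 2022; Wang et al., 2023). Another is to remove the current gradient from the denominator (Zhou et al., 2019; Savarese et al., 2019). ADOPT (Taniguchi et al., 2024) combines the second remedy with a reordered momentum step and converges at rate $O(1/\sqrt T)$ for every $\beta_2$. Since its updates can be very large, its authors also give a clipped version.

Their analysis contains two terms that a smaller learning rate does not reduce. One is the floor of RMSprop, which motivates the method. The other is the bias caused by clipping. Both are upper bounds, so they do not establish how large Adam's defect is, or how much of it clipped ADOPT repairs.

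In this paper, we answer both questions. We first find Adam's floor up to constant factors, including a logarithmic correction. The logarithm is the number of memory lengths that Adam needs to forget a large gradient. In particular, the floor reaches the trivial order $G^2$ when $D$ is of order $\log(e/(1-\beta_2))/(1-\beta_2)$, even if the stochastic gradients are bounded.

We then turn to clipped ADOPT. For every clipping rule, it has at least Adam's floor, up to a constant, once $\epsilon$ is small. For fixed $\epsilon$, we match the published clipping term in $G$, $\epsilon$ and $c$ simultaneously.

## 2 Preliminary

### 2.1 Problem Definition

We minimize $f:\mathbb R^D\to\mathbb R$ from a deterministic point $\theta_0$ using stochastic gradients $g_t$. Write $\mathbb E_{t-1}$ for expectation given the history before $g_t$, and fix $p\in[2,\infty]$.

**Assumption 1.** The function $f$ is bounded below and $L$-smooth for some $L$.

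**Assumption 2.** $\mathbb E_{t-1}g_t=\nabla f(\theta_{t-1})$.

**Assumption 3.** $\mathbb E_{t-1}\|g_t\|^p\le G^p$. For $p=\infty$, this means $\|g_t\|\le G$.

The case $p=2$ is the setting of Taniguchi et al. Throughout,

$$\rho=1-\beta_2,\qquad \rho_1=1-\beta_1,\qquad \ell=\log(e/\rho),\qquad \Gamma_p=\min\{1,D\rho/\ell\}^{1-1/p}.$$

The **error floor** of an algorithm with constant learning rate $\alpha$ is

$$\sup\ \limsup_{\alpha\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_{t-1})\|^2,$$

where the supremum is over problems satisfying the three assumptions.

We say that an algorithm **diverges at level $\lambda$** if, with probability at least $1/2$, we have $\|\nabla f(\theta_t)\|^2\ge\lambda$ for every $t$ and $f(\theta_t)\to\infty$. All our lower bounds take this form. Hence both our upper and lower bounds also apply to the criterion $\min_t\mathbb E[\|\nabla f(\theta_t)\|^{4/3}]^{3/2}$ used by Taniguchi et al.

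### 2.2 Review of Adam and Clipped ADOPT

Let $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. All vector operations are coordinatewise. As in Taniguchi et al., we omit bias correction, so Adam starts from $m_0=v_0=0$ and iterates

$$m_t=\beta_1m_{t-1}+\rho_1g_t,\qquad v_t=\beta_2v_{t-1}+\rho g_t^2,\qquad \theta_t=\theta_{t-1}-\alpha\frac{m_t}{\sqrt{v_t+\epsilon^2}}.$$

RMSprop is the case $\beta_1=0$. For $\epsilon\le G$ and $\rho\le1/2$, their Theorem 3.1 bounds its floor by $O(G^2D\sqrt\rho)$.

Clipped ADOPT starts from $m_0=0$ and $v_0=g_0^2$, where $g_0$ is drawn at $\theta_0$. It uses the same recursion for $v_t$, together with

$$m_t=\beta_1m_{t-1}+\rho_1\,\psi_t\!\left(\frac{g_t}{\max\{\sqrt{v_{t-1}},\epsilon\}}\right),\qquad \theta_t=\theta_{t-1}-\alpha m_t. \tag{1}$$

Here $\psi_t$ truncates to $[-c_t,c_t]$. Their proof bounds the $4/3$-moment criterion by

$$2\sqrt{G^2+\epsilon^2}\left(\frac{f(\theta_0)-\inf f}{\alpha T}+\frac{\alpha(1+\beta_1)G^2L}{\rho_1\epsilon^2}+\frac{G^4}{2\epsilon^3T}\sum_{t=1}^Tc_t^{-2}\right). \tag{2}$$

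This gives the rate $O(1/\sqrt T)$ when $\alpha=T^{-1/2}$ and $c_t$ is $T^{1/4}$ or $t^{1/4}$.

The closest lower bounds are the one-dimensional bound of order $G^2\rho$ due to Kim (2026) and the finite-horizon construction of Kim and Fan (2026). Appendix A gives a detailed comparison.

## 3 Analysis: Exact Size of the Non-convergence of Adam

### 3.1 Upper Bound

**Theorem 1.** *Under Assumptions 1–3, Adam with $\beta_1\le\beta_2$ and $\alpha\le1$ satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_{t-1})\|^2\le 6000\,G(G+\epsilon)\left[\left(\frac{D\rho}{\ell}\right)^{1-1/p}+\sqrt D\rho\right]+K\left(\frac1{\alpha T}+\alpha^{1/3}\right),$$

*where $K$ does not depend on $\alpha$ or $T$.*

*Sketch of proof.* For small $\alpha$, the true gradient is nearly constant over many memory lengths. In a coordinate where it equals $\mu$, we can raise $\epsilon$ to a small multiple of $|\mu|$ at the cost of a small fraction of the descent. A quadratic potential controls the gradients that at most double the squared denominator, uniformly in $\beta_1$. Among the others, those of size at most a small multiple of $|\mu|/\rho$ cost another small fraction.

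A remaining gradient can do its full damage only if it raises $\log(v_t+\epsilon^2)$ by order $\ell$. This logarithm falls by only $O(\rho)$ per step, so such events have frequency $O(\rho/\ell)$ in each coordinate. Hölder's inequality then gives the exponent $1-1/p$. ∎

Complete proofs of all theorems are in Appendices B and C.

### 3.2 Lower Bound

Let $\varphi$ be the Huber function: $\varphi(x)=x^2/2$ for $|x|\le1$, and $\varphi(x)=|x|-1/2$ otherwise. Given independent random vectors $Z_0,Z_1,\dots$ with common mean $\bar Z$, consider

$$f(\theta)=\varphi(2+\bar Z^\top\theta),\qquad g_t=\varphi'(2+\bar Z^\top\theta_{t-1})Z_t,\qquad \theta_0=0,\quad g_0=Z_0. \tag{3}$$

If each $\|Z_t\|$ has $L^p$ norm at most $G$, then Assumptions 1–3 hold. The objective is convex and $G^2$-smooth, with initial gap $3/2$.

**Theorem 2.** *Let $D\ge2$, $\beta_1\le\beta_2$ and $\epsilon\le G\rho/(1600\ell)$. There is a problem of the form (3), with i.i.d. $Z_t$ and satisfying Assumptions 1–3, on which Adam diverges at level $G^2\Gamma_p/25600$ for every sufficiently small $\alpha$.*

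*Sketch of proof.* Up to $D-1$ coordinates see a small negative gradient, interrupted at rate $\Theta(\rho/\ell)$ by positive spikes that make the mean positive. Adam forgets each spike well before the next one, so these coordinates climb at speed $\Theta(\alpha)$. Together they raise $f$ by $\Theta(\alpha G\Gamma_p)$ per step.

One further coordinate has mean gradient $\nu$ and noise of size $\Theta(G)$. It lowers $f$ by only $\Theta(\alpha\nu^2/G)$ per step. The ascent wins until $\nu^2$ is of order $G^2\Gamma_p$. ∎

Since $\rho^{1/p}\ell\le p$, we have $\sqrt D\rho\le p(D\rho/\ell)^{1-1/p}$. Also $\|\nabla f(\theta_t)\|\le G$ always. The two theorems therefore match.

**Corollary 1.** *Under the conditions of Theorem 2, the error floor of Adam is $\Theta(G^2\Gamma_p)$ for every finite $p\ge2$, with constants depending only on $p$. The same holds for $p=\infty$ when $D\ge\ell^2$.*

For $p=2$ and small $\delta$, the largest $1-\beta_2$ that guarantees a floor of at most $\delta G^2$ thus has order $(\delta^2/D)\log(D/\delta^2)$. The earlier bound certified only $\delta^2/D^2$. No momentum parameter $\beta_1\le\beta_2$ changes this order.

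## 4 Analysis: Limits of Clipped ADOPT

When $\epsilon=0$, RMSprop is the rule (1) without momentum and with $\psi(x)=x/\sqrt{\beta_2+\rho x^2}$, apart from initialization. It is therefore a softly clipped ADOPT, and one may ask whether another shape or level of clipping does better.

Call $\psi$ a **clipping function** if it is odd, bounded, not identically zero, and nondecreasing and concave on $[0,\infty)$. Examples are truncation at any level, $\tanh$, $\arctan$ and the sign function.

**Theorem 3.** *Let $D\ge2$ and $\beta_1,\beta_2\in[0,1)$, and let $\psi$ be a clipping function. There is a problem of the form (3), with i.i.d. $Z_t$ and satisfying Assumptions 1–3, and there are $\epsilon_0,\alpha_0>0$, with the following property. For all $\epsilon\le\epsilon_0$ and $\alpha\le\alpha_0$, rule (1) with $\psi_t=\psi$ diverges at level $10^{-8}G^2\Gamma_p$.*

By Corollary 1, any guarantee of smaller order than Adam's must therefore depend on $\epsilon$. The next result shows that the dependence in (2) is the correct one.

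**Theorem 4.** *Let $p=2$, $\epsilon\le G$ and $\beta_1,\beta_2\in[0,1)$. Suppose that $1\le c_-\le c_t\le c$ for all $t$, and put $n=\lceil2\rho^{-1}\log(4c)\rceil$. Assume*

$$c\,c_-\ge n\frac{G^2}{\epsilon^2},\qquad \alpha\,\frac{G^2}{\epsilon}\left(\frac1{\rho_1}+2(n+1)^2\right)\le1.$$

*Then there is a two-dimensional problem of the form (3), satisfying Assumptions 1–3, on which clipped ADOPT diverges at level*

$$\min\left\{\frac{G^2}{4},\ \frac{G^5}{6400\,\epsilon^3c^2}\right\}.$$

*If $c_t$ is constant, the $Z_t$ are i.i.d.*

**Corollary 2.** *Fix $\epsilon\le G$, $\beta_1$ and $\beta_2$, and let $\alpha=\Theta(T^{-1/2})$. If $c_t\ge1$ and $\max_{t\le T}c_t=o(T^{1/4})$, then the worst-case error of clipped ADOPT is $\omega(T^{-1/2})$. This holds already for convex problems with $D=2$, $L=G^2$ and initial gap $3/2$.*

Indeed, take $c_-=1$ and $c=\max\{T^{1/8},\max_{t\le T}c_t\}$, and set $c_t=c$ for $t>T$. Both conditions of Theorem 4 hold for large $T$, and $c^{-2}=\omega(T^{-1/2})$.

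## 5 Examples

We evaluate the constructions at recommended hyperparameters with $G=1$. These numbers come from the proofs, and no simulation is involved.

**Adam.** Take $(\beta_1,\beta_2,\epsilon)=(0.9,0.999,10^{-8})$ and $D\ge1.6\times10^6$. The proof of Theorem 2 gives a convex problem with $\|g_t\|\le1$ on which Adam diverges, with $\|\nabla f(\theta_t)\|\ge0.12$ at every step.

**Clipped ADOPT.** Take $(\beta_1,\beta_2,\epsilon)=(0.9,0.9999,10^{-6})$, $c_t=T^{1/4}$ and $\alpha=T^{-1/2}$. At $T=(G/\epsilon)^6=10^{36}$ we have $n<4.5\times10^5$, and both conditions of Theorem 4 hold. Even when tuned for this horizon, the method diverges at level $1/6400$ on a two-dimensional convex problem.

## 6 Conclusion

The RMSprop floor of Taniguchi et al. can be improved by a factor of order $\sqrt{D\ell}$ and no more, until it meets the trivial bound $G^2$. The improved floor holds for Adam with any $\beta_1\le\beta_2$. Their clipping term and their exponent $1/4$ cannot be improved. None of these lower bounds applies to unclipped ADOPT, for which (2) has no bias term.

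The results are worst-case statements, with the problem chosen after $\beta_2$. They leave open the exact floor for $D=1$ and for $\beta_1>\beta_2$. For $p=\infty$ and $D<\ell^2$, a gap of order at most $\ell$ remains. We have not optimized the numerical constants or the remainder $\alpha^{1/3}$.

## A Detailed Relationships to Existing Analyses

**Ward et al. (2020), Défossez et al. (2022) and Taniguchi et al. (2024)** compare the denominator with a predictable surrogate and telescope its logarithm. We use both ideas, as well as the familiar telescoping of the inverse denominator. For fixed $\beta_2$, the latter two papers give floors of order $D\sqrt\rho$.

**Li et al. (2024)** track the noise in each coordinate separately, with $\beta_2$ tied to the horizon. Replacing $DG$ by $\sqrt DG$ in this way is not new. To our knowledge, the logarithmic gain, its uniformity over $\beta_1\le\beta_2$, the exponents for $p>2$ and the matching lower bounds are new.

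**Reddi et al. (2018)** introduced the two-point noise used in our climbing coordinates. **Heilman and Mohanty (2026)** extend their counterexample, including a version with i.i.d. slopes. **Kim (2026)** quantifies the bias in one dimension with $\beta_1=0$ and obtains an average gradient of order $\sqrt\rho$. That is a squared gradient of order $\rho$, whereas Theorem 2 gives $\sqrt{\rho/\ell}$ already for $D=2$.

**Kim and Fan (2026)** compose a convex scalar function with an affine map and let one biased coordinate cancel the progress of noisy coordinates. Problem (3) shares this design. Their spike has probability $1/(8T)$, and their argument works on the event that it never occurs, so their bound vanishes as $T$ grows. Here spikes recur forever, at a rate set by Adam's memory.

## B Proofs

### Proof of Theorem 1

If $\rho>1/2$, the claim follows from $\|\nabla f(\theta_t)\|\le G$. Assume $\rho\le1/2$.

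Convexity gives $m_t^2\le\beta_1m_{t-1}^2+\rho_1g_t^2$. Since $\beta_1\le\beta_2$, induction yields

$$m_t^2\le(\rho_1/\rho)\,v_t. \tag{4}$$

Thus $u_t=m_t/\sqrt{v_t+\epsilon^2}$ satisfies $\|u_t\|\le\sqrt{D/\rho}$.

Split time into blocks of length $N=\lceil\alpha^{-2/3}\rceil$. Condition on the history at the start $t_0$ of a block, and put $\mu=\nabla f(\theta_{t_0})$. Within the block, the gradient differs from $\mu$ by at most $\eta=L\alpha N\sqrt{D/\rho}$.

Apply Lemma 1 to each coordinate, with $\langle\cdot\rangle$ denoting the conditional expectation averaged over the block. By Cauchy–Schwarz, $\sum_is_i\le\sqrt DG$. Let $p'\in[1,2]$ be conjugate to $p$. Since $y_{t,i}\in[0,1]$,

$$\|y_t\|_2^{p'}\le\sum_iy_{t,i}^{p'}\le\sum_iy_{t,i}.$$

Hölder's inequality and Lemma 1 now give

$$\sum_i\langle|g_i|y_i\rangle\le G\Big\langle\sum_iy_i\Big\rangle^{1/p'}\le8G(D\rho/\ell)^{1-1/p}+KN^{-1/2}.$$

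Smoothness gives

$$f(\theta_{t_0+N})\le f(\theta_{t_0})-\alpha\mu^\top\sum_{t=t_0+1}^{t_0+N}u_t+\frac{L\alpha^2N^2D}{2\rho}.$$

Take expectations, and use $\mathbb E\sum_iv_{t_0,i}\le G^2$ to bound the remainders in Lemma 1. We obtain

$$\frac{\mathbb E\|\nabla f(\theta_{t_0})\|^2}{4(G+\epsilon)}\le\frac{\mathbb Ef(\theta_{t_0})-\mathbb Ef(\theta_{t_0+N})}{\alpha N}+132G\sqrt D\rho+1408G(D\rho/\ell)^{1-1/p}+K\alpha^{1/3}.$$

Sum over the complete blocks. Within a block, $\|\nabla f\|^2$ changes by at most $2G\eta=O(\alpha^{1/3})$. The last incomplete block adds at most $G^2N/T\le2G^2/(\alpha T)$ to the average. The theorem follows. ∎

### Notation for the lower bounds

Coordinates are numbered from $0$. In every construction, coordinate $0$ of $Z_t$ is independent of the others and takes the values $\pm\sigma$, where $\sigma=G/2$. Its mean is a number $\nu\in[0,\sigma]$ chosen below.

Given an integer $n$, call a coordinate **quiet at time $t$** if it has no spike at the times $t-n,\dots,t-1$. Negative times are ignored. This event is independent of $Z_t$ and of $\mathcal F_{t-n-1}$, where $\mathcal F_j$ is generated by $Z_0,\dots,Z_j$ and is trivial for $j<0$.

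By Lemma 2, it suffices to study each algorithm when its inputs are the $Z_t$ themselves.

### Proof of Theorem 2

Put

$$q=\frac{\rho}{200\ell},\qquad k=\min\{D-1,\lfloor1/q\rfloor\},\qquad S=\frac G4(kq)^{-1/p},\qquad b=\frac{qS}2.$$

Then $\epsilon\le qG/8\le b$. Also $kq\ge\frac12\min\{1,Dq\}$, so

$$(kq)^{1-1/p}\ge\Gamma_p/400. \tag{5}$$

At each time, select at most one of the coordinates $1,\dots,k$, each with probability $q$. The selected coordinate has a spike and equals $S$. The others among $1,\dots,k$ equal $-b$, and coordinates beyond $k$ are zero. Let $I_{t,i}$ indicate a spike. Each of the $k$ coordinates has mean $\mu=b(1+q)\ge b$. The $L^p$ norm of $\|Z_t\|$ is at most

$$\sigma+\sqrt k\,b+S(kq)^{1/p}\le\sigma+2S(kq)^{1/p}=G.$$

Choose $\nu^2=\sigma kb/4=G^2(kq)^{1-1/p}/64$.

Let $n=\lceil2\rho^{-1}\log(2/q)\rceil$. Then $\beta_2^nS^2\le b^2$. Since $\log(2/q)\le2\ell+4\le6\ell$, we also have $(n+1)q\le0.07$. Let $Q_{t,i}$ indicate that coordinate $i$ is quiet at time $t$ and $I_{t,i}=0$. This event has probability at least $0.93$, and on it $v_{t,i}+\epsilon^2\le3b^2$.

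Expand the momentum as

$$m_{t,i}=-b+b\beta_1^t+(S+b)\rho_1\sum_{j=1}^t\beta_1^{t-j}I_{j,i}.$$

If $I_{j,i}=1$, then $v_{t,i}\ge\rho\beta_1^{t-j}S^2$. Using $S+b\le2S$ and $\rho_1/(1-\sqrt{\beta_1})\le2$, we find

$$\sum_{t\le N}u_{t,i}\le\sum_{t\le N}\left(\frac{4I_{t,i}}{\sqrt\rho}-\frac{Q_{t,i}}{\sqrt3}\right)+O(1).$$

In coordinate $0$ we have $v_{t,0}=\sigma^2(1-\beta_2^t)$, so

$$\sum_{t\le N}u_{t,0}=\sum_{t\le N}\frac{Z_{t,0}}{\sqrt{\sigma^2+\epsilon^2}}+O(1).$$

Both $O(1)$ terms have deterministic bounds independent of $N$. Hence condition (12) of Lemma 2 holds with

$$X_t=\mu\sum_{i=1}^k\left(\frac{Q_{t,i}}{\sqrt3}-\frac{4I_{t,i}}{\sqrt\rho}\right)-\frac{\nu Z_{t,0}}{\sqrt{\sigma^2+\epsilon^2}}.$$

These variables are uniformly bounded, and

$$\mathbb E[X_t\mid\mathcal F_{t-n-1}]\ge k\mu\left(\frac{0.93}{\sqrt3}-0.02\right)-\frac{\nu^2}\sigma\ge\frac{kb}4.$$

Lemma 2 gives divergence at level $\nu^2$, and (5) completes the proof. ∎

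### Proof of Theorem 3

Rescale $\alpha$ so that $\psi(1)=1$. Concavity gives $\psi(x/\lambda)\ge\psi(x)/\lambda$ for $x\ge0$ and $\lambda\ge1$.

Let $U_t$ be the clipped vector in (1), and put $X_t=-\bar Z^\top U_t$. Summing the momentum recursion gives

$$\sum_{t\le N}m_t=\sum_{t\le N}U_t-\frac{\beta_1}{\rho_1}m_N. \tag{6}$$

Thus (12) holds with $K_0=\sup|X_t|/\rho_1$. It remains to bound the conditional mean of $X_t$ below by a positive constant.

Keep $q$ and $k$ from the previous proof, and set $R_0=2/q$. In both cases below we take $\epsilon_0=b\le\sigma$. Each $v_{t,i}$ is a convex combination of past squared inputs. Hence $U_{t,0}=Z_{t,0}/\sigma$, and $v_{t,i}\ge b^2$ for $1\le i\le k$. In particular, the iterates do not depend on $\epsilon\le\epsilon_0$.

**Case 1: $\psi(R_0)\le1/(10q)$.** Use the problem and the integer $n$ of Theorem 2. At a spike, $U_{t,i}\le\psi(S/b)\le1/(10q)$. If $Q_{t,i}=1$, then $v_{t-1,i}\le2b^2$ and $U_{t,i}\le-1/\sqrt2$. In all other cases $U_{t,i}\le0$. Therefore

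$$\mathbb E[X_t\mid\mathcal F_{t-n-1}]\ge k\mu\left(\frac{0.93}{\sqrt2}-0.1\right)-\frac{kb}4\ge\frac{kb}4.$$

Lemma 2 gives the same divergence level as in Theorem 2.

**Case 2: $\psi(R_0)>1/(10q)$.** Since $\psi$ is bounded, there is a least $j\ge0$ such that $R=4^jR_0$ satisfies $\psi(4R)\le2\psi(R)$. Minimality gives $\psi(R)\ge2^j/(10q)$. Redefine

$$q'=\frac q{j+1},\qquad S=\frac G{10}(kq')^{-1/p},\qquad b=\frac SR,\qquad n=\lceil2\rho^{-1}\log(10R)\rceil.$$

Select at most one of the coordinates $1,\dots,k$, each with probability $q'$. Its spike equals $4S$ with probability $1/4$ and $-S$ otherwise. The other coordinates among $1,\dots,k$ equal $\pm b$ with fair signs. Each has mean $\mu=q'S/4$. Since $q'R^2\ge1$, the $L^p$ norm of $\|Z_t\|$ is at most $\sigma+5S(kq')^{1/p}=G$.

We have $\log(10R)\le9\ell(j+1)$, so $nq'\le0.1$. A coordinate is therefore quiet with probability at least $0.9$, and in that case

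$$v_{t-1,i}\le b^2+16\beta_2^nS^2\le(1.1b)^2.$$

The values $\pm b$ contribute zero conditional mean because $\psi$ is odd. Consequently,

$$\mathbb E[U_{t,i}\mid\mathcal F_{t-n-1}]\le\frac{q'}4\psi(4R)-\frac{3q'}4\cdot\frac{0.9}{1.1}\psi(R)\le-\frac{q'\psi(R)}{10}.$$

The $k$ coordinates thus contribute to the conditional mean of $X_t$ at least

$$\frac{k\mu q'\psi(R)}{10}\ge\frac{G(kq)^{1-1/p}}{4000}\cdot\frac{2^j}{(j+1)^2}\ge\frac{G(kq)^{1-1/p}}{9000}=:P.$$

Choose $\nu^2=\sigma P/2$. Then $\mathbb E[X_t\mid\mathcal F_{t-n-1}]\ge P/2$, and (5) gives $\nu^2\ge10^{-8}G^2\Gamma_p$. Lemma 2 finishes the proof. ∎

### Proof of Theorem 4

Put

$$S_t=\max\{\epsilon c_t,G\sqrt n\},\qquad q_t=\frac{G^2}{40S_t^2},\qquad \mu=\frac{G^2}{40\epsilon c}.$$

These definitions and the condition $cc_-\ge nG^2/\epsilon^2$ imply

$$S_t\le\epsilon c,\qquad q_t\le\frac1{40n},\qquad \mu\le q_tS_t,\qquad q_tc_t\ge\mu/\epsilon.$$

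Let coordinate $1$ of $Z_t$ be

$$Z_{t,1}=\begin{cases}3S_t+\mu/q_t&\text{with probability }q_t,\\-S_t&\text{with probability }3q_t,\\0&\text{otherwise,}\end{cases}$$

and give $Z_0$ the law of $Z_1$. Nonzero values count as spikes. The mean is $\mu$ and the second moment is at most $19q_tS_t^2$, so $\mathbb E\|Z_t\|^2\le G^2$. Choose $\nu^2=\sigma\min\{\sigma,\mu^2/(2\epsilon)\}$, which equals the level in the theorem.

Define $U_t$ and $X_t$ as in the previous proof. Coordinate $1$ is quiet with probability at least $0.9$, and then $v_{t-1,1}\le16\beta_2^n\epsilon^2c^2\le\epsilon^2$. A negative spike at a quiet time therefore gives $U_{t,1}=-c_t$. A positive spike gives at most $c_t$. Also $U_{t,0}=Z_{t,0}/\max\{\sigma,\epsilon\}$.

Since $\nu^2/\sigma\le\mu q_tc_t/2$, we obtain

$$\mathbb E[X_t\mid\mathcal F_{t-n-1}]\ge1.7\mu q_tc_t-\nu^2/\sigma\ge\mu q_tc_t\ge\mu^2/\epsilon$$

and

$$\mathbb E[X_t^2\mid\mathcal F_{t-n-1}]\le2\nu^2+8\mu^2q_tc_t^2\le(\sigma+8\mu c)\,\mu q_tc_t\le\frac{G^2}\epsilon\,\mu q_tc_t.$$

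Finally, $|X_t|\le\nu+\mu c\le G^2/\epsilon$. By (6), Lemma 2 applies with $B=G^2/\epsilon$ and $K_0=G^2/(\epsilon\rho_1)$. ∎

## C Lemmas

**Lemma 1.** *Let $\beta_1\le\beta_2$, $\rho\le1/2$ and $|\mu|\le G$. Run scalar Adam for $N$ steps from a deterministic state $(m_0,v_0)$ satisfying (4). Assume that $\mathbb E_{t-1}g_t^2\le G^2$ and $|\mathbb E_{t-1}g_t-\mu|\le\eta$. Define*

$$w_t=v_t+\epsilon^2,\qquad w_t^-=\beta_2v_{t-1}+\epsilon^2,\qquad u_t=\frac{m_t}{\sqrt{w_t}},\qquad y_t=\min\left\{1,\frac4\ell\log\frac{w_t}{w_t^-}\right\}.$$

*Write $\langle X\rangle=N^{-1}\sum_{t=1}^N\mathbb EX_t$ and $s^2=\langle g^2\rangle$. Then $\langle y\rangle\le8\rho/\ell+K/N$, and*

$$\mu\langle u\rangle\ge\frac{\mu^2}{4(G+\epsilon)}-132\rho s-176\langle|g|y\rangle-K\left(\eta+\frac{1+v_0}{\sqrt N}\right),$$

*where $K$ depends only on $G,\epsilon,\beta_1,\beta_2$.*

*Proof.* Since $w_t^-\ge\beta_2w_{t-1}$ and $\log(1/\beta_2)\le2\rho$,

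$$\sum_{t=1}^N\log(w_t/w_t^-)\le2\rho N+\log(w_N/w_0).$$

Moreover $\mathbb Ew_N/w_0\le1+G^2/\epsilon^2$. This proves the bound on $\langle y\rangle$.

The second claim is trivial for $\mu=0$, and by symmetry we may assume $\mu>0$. Let $\mathcal R$ denote $K(\eta+(1+v_0)/\sqrt N)$, where $K$ may change from line to line. Put

$$\tau=\mu/44,\qquad W_t=w_t+\tau^2,\qquad A_t=w_t^-+\tau^2,\qquad d_t=W_t^{-1/2},\qquad a_t=A_t^{-1/2}.$$

Let $H=\langle d\rangle$ and $\gamma=\beta_2^{-1/2}$. The variable $a_t$ is predictable, $W_t=A_t+\rho g_t^2$, and

$$d_t\le a_t\le\gamma d_{t-1},\qquad \gamma\le1+\rho,\qquad \gamma\beta_1\le\sqrt{\beta_1}.$$

Since $d_t\le1/\epsilon$, shifting the time index by one changes $H$ by at most $\mathcal R$. Summing the recursion for $v_t$ gives $\langle v\rangle\le s^2+v_0/(\rho N)$.

**Step 1: raising $\epsilon$.** We show that

$$\langle|u-dm|\rangle\le5\tau H+\mathcal R. \tag{7}$$

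Let $h_t=\tau^2/(\sqrt{w_t}\,W_t)$. Then $|u_t-d_tm_t|\le|m_t|h_t$, and $\tau^2/W_t\le\tau d_t$.

If $\beta_1>\beta_2^3$, then $\rho_1\le3\rho$. By (4), $|m_t|h_t\le\sqrt3\,\tau d_t$, which proves (7).

If $\beta_1\le\beta_2^3$, then $h_t\le\beta_2^{-3/2}h_{t-1}$ implies $\beta_1^{t-j}h_t\le\beta_1^{(t-j)/2}h_j$. Expanding $m_t$ and summing the geometric series gives

$$\langle|m|h\rangle\le2\langle|g|h\rangle+\mathcal R\le\tau H+\left\langle\frac{g^2\tau^2}{wW}\right\rangle+\mathcal R.$$

The function $\Phi(x)=\log(x/(x+\tau^2))$ is increasing and concave, with $\Phi'(x)=\tau^2/(x(x+\tau^2))$. On $[\epsilon^2,\infty)$ it satisfies $|\Phi|\le\log(1+G^2/\epsilon^2)$. Concavity gives

$$\frac{\rho g_t^2\tau^2}{w_tW_t}\le\Phi(w_t)-\Phi(w_t^-)$$

and

$$\Phi(w_{t-1})-\Phi(w_t^-)\le\rho w_{t-1}\Phi'(\beta_2w_{t-1})\le4\rho\tau d_{t-1}.$$

Telescoping yields $\langle g^2\tau^2/(wW)\rangle\le4\tau H+\mathcal R$, and (7) follows.

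**Step 2: splitting the gradient.** Define

$$r_t=g_t\mathbf 1\{\rho g_t^2>A_t\},\qquad \bar g_t=g_t-r_t,\qquad \xi_t=\bar g_t-\mathbb E_{t-1}\bar g_t.$$

Let $x_0=0$ and $x_t=\beta_1x_{t-1}+\rho_1\xi_t$. Up to an error of at most $\eta$,

$$m_t=\mu+x_t+\rho_1\sum_{j=1}^t\beta_1^{t-j}(r_j-\mathbb E_{j-1}r_j)+\beta_1^t(m_0-\mu).$$

We have $\beta_1^{t-j}d_t\le\beta_1^{(t-j)/2}a_j$. Since $a_j$ is predictable,

$$\langle dm\rangle\ge\mu H+\langle dx\rangle-4\langle a|r|\rangle-\mathcal R. \tag{8}$$

**Step 3: the truncated part.** Put $\kappa=\tau\rho_1/\rho$ and $V_t=d_t(x_t-\kappa)^2$. Using $d_t\le a_t\le\gamma d_{t-1}$ and $\mathbb E_{t-1}\xi_t=0$,

$$\mathbb E_{t-1}V_t\le\gamma d_{t-1}(\beta_1x_{t-1}-\kappa)^2+\rho_1^2a_t\mathbb E_{t-1}\bar g_t^2.$$

Subtract $V_{t-1}$ and use $\gamma\beta_1^2\le1$:

$$\mathbb E_{t-1}V_t-V_{t-1}\le2\kappa(1-\gamma\beta_1)d_{t-1}x_{t-1}+\rho\kappa^2d_{t-1}+\rho_1^2a_t\mathbb E_{t-1}\bar g_t^2.$$

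Sum over $t$. We have $V_N\ge0$, $V_0\le\kappa^2/\epsilon$ and $2(1-\gamma\beta_1)\ge\rho_1$. The bound $\mathbb E|d_Nx_N|\le G/\epsilon$ lets us shift the index. This gives

$$\langle dx\rangle\ge-\tau H-\frac\rho\tau\langle a\bar g^2\rangle-\mathcal R. \tag{9}$$

If $\bar g_t\ne0$, then $W_t\le2A_t$. Hence in all cases $\rho a_t\bar g_t^2\le3(\sqrt{W_t}-\sqrt{A_t})$. Also $\sqrt{W_{t-1}}-\sqrt{A_t}\le\rho\sqrt{v_{t-1}}$. Telescoping and applying Jensen's inequality to the bound on $\langle v\rangle$, we obtain

$$\langle a\bar g^2\rangle\le3s+\mathcal R. \tag{10}$$

**Step 4: the large part.** Suppose that $r_t\ne0$, so that $W_t>2A_t$.

If $|g_t|\le\tau/\rho$, then $a_t\le4(a_t-d_t)$, and hence $a_t|r_t|\le(4\tau/\rho)(a_t-d_t)$. The differences $a_t-d_t$ are always nonnegative, and $\langle a-d\rangle\le\rho H+\mathcal R$.

If $|g_t|>\tau/\rho$, put $z=\tau a_t\le1$ and $\lambda=\log(w_t/w_t^-)$. Then

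$$e^\lambda\ge W_t/A_t\ge\max\{2,z^2/\rho\}.$$

When $\lambda\ge\ell/2$, we have $y_t=1\ge z$. When $\lambda<\ell/2$, the identity $\rho=e^{1-\ell}$ gives

$$z\le e^{1/2-\ell/4}\le\frac{4e^{-1/2}}\ell\le\frac{4\log2}\ell\le\frac{4\lambda}\ell.$$

Thus $\tau a_t\le y_t$ in either case. Combining the two ranges of $|g_t|$,

$$\langle a|r|\rangle\le4\tau H+\frac1\tau\langle|g|y\rangle+\mathcal R. \tag{11}$$

**Step 5: conclusion.** Combine (7), (8), (9) and (11), multiply by $\mu=44\tau$, and then apply (10):

$$\mu\langle u\rangle\ge\mu(\mu-22\tau)H-132\rho s-176\langle|g|y\rangle-\mathcal R.$$

The first term equals $\mu^2H/2$. By Jensen's inequality,

$$H\ge\langle W\rangle^{-1/2}\ge\left(2G^2+\epsilon^2+\frac{v_0}{\rho N}\right)^{-1/2}\ge\frac1{2(G+\epsilon)}-\mathcal R.$$

This proves the lemma. ∎

**Lemma 2.** *Consider problem (3). Let $u_t$ be the directions, in the update $\theta_t=\theta_{t-1}-\alpha u_t$, that the algorithm computes from the inputs $Z_t$. Suppose that $X_t$ is adapted and uniformly bounded, and that for every $N$,*

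$$-\sum_{t\le N}\bar Z^\top u_t\ge\sum_{t\le N}X_t-K_0. \tag{12}$$

*Suppose also that for some $n\ge0$ and $\delta,B>0$,*

$$\mathbb E[X_t\mid\mathcal F_{t-n-1}]\ge\delta,\qquad \mathbb E[X_t^2\mid\mathcal F_{t-n-1}]\le B\,\mathbb E[X_t\mid\mathcal F_{t-n-1}].$$

*(The second inequality follows from the first if $B=\sup|X_t|^2/\delta$.) If $\alpha(K_0+2(n+1)^2B)\le1$, then the algorithm diverges at level $\|\bar Z\|^2$.*

*Proof.* We use the inequality of Dubins and Savage (1965). If $M_N$ is a square-integrable martingale starting at zero, whose increments have conditional variances $\sigma_j^2$, then for all $x,y>0$,

$$\Pr\Big(\exists N:\ M_N\ge x+y\sum_{j\le N}\sigma_j^2\Big)\le\frac1{1+xy}.$$

Split the times into their $n+1$ residue classes modulo $n+1$. Along each class, the variables $\mathbb E[X_t\mid\mathcal F_{t-n-1}]-X_t$ are martingale differences. Apply the inequality with $x=2(n+1)B$ and $y=1/B$. Outside an event of probability at most $1/(2(n+1))$, every partial sum of $X_t$ along the class is at least $-2(n+1)B$.

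By a union bound, with probability at least $1/2$ we have $\sum_{t\le N}X_t\ge-2(n+1)^2B$ for all $N$. On this event, (12) and induction give $2+\bar Z^\top\theta_t\ge1$ for every $t$. The actual inputs are therefore the $Z_t$, and $\nabla f(\theta_t)=\bar Z$ throughout.

Finally, the strong law for bounded martingale differences, applied in each class, gives $\liminf_NN^{-1}\sum_{t\le N}X_t\ge\delta$ almost surely. Hence $f(\theta_t)\to\infty$ almost surely on the same event. ∎
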